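\documentclass[11pt,oneside,leqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Controllability from arbitrary node sets]{Controllability of semi-discrete semilinear stochastic parabolic equations from arbitrary node sets of positive density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lecaros, P\'erez and Prado \cite{LPP2} proved $\phi$-null controllability, with $\phi(h)=e^{-\kappa/h}$, for finite-difference stochastic parabolic equations on $(0,1)^n$ with globally Lipschitz nonlinearities in the state and its gradient. Their drift control uses all the nodes of a fixed open set, and a second control acts everywhere in the diffusion. We keep the second control and remove the open set. The drift control may act on any set of nodes, possibly time-dependent and adapted random, whose space-time density is bounded below almost surely. The cost is uniform in the mesh and in the set. The remainder is $\exp(-\kappa h^{-\alpha})$, for a non-explicit $\alpha\in(0,2]$. For unions of blocks of side $\ell\in[h,1]$ it improves to $\exp(-\kappa\ell^{2-\alpha}h^{-2})$, which contains the theorem of \cite{LPP2} with a better rate. The diagonal diffusion coefficients may be random and Lipschitz in space and time. The main tool is a propagation of smallness estimate for semi-discrete parabolic equations with bounded lower-order terms.
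\end{abstract}

\maketitle

\section{Introduction}

For deterministic parabolic equations, finite differences can destroy null controllability, because a discrete eigenfunction may vanish on the whole control region \cite{Zu}. One therefore asks for controls that are bounded uniformly in the mesh size $h$ and leave a remainder $\phi(h)\to0$. This property is called $\phi$-null controllability. It holds with $\phi(h)=e^{-\kappa/h^2}$ for autonomous linear equations \cite{BHL}, and with $\phi(h)=e^{-\kappa/h}$ for time-dependent potentials and semilinear terms \cite{BL}. See \cite{BJW} for infinite lattices and \cite{LW2} for fully discrete schemes.

In the stochastic setting, the one-dimensional linear and semilinear problems were treated in \cite{Zhao} and \cite{WZ}, and the linear problem in any dimension in \cite{LPP1}. The closest result to ours is \cite[Theorem 1.2]{LPP2}. It gives $\phi(h)=e^{-\kappa/h}$ in any dimension, for Lipschitz nonlinearities depending on the state and its gradient. L\"u and Wang \cite{LW1} have since obtained uniform exact null controllability for linear equations with potentials in one dimension. These results rest on Carleman estimates with an open observation region, and the control uses every node of that region.

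In the continuum, a set of positive measure is often enough. This is known for the heat equation \cite{AEWZ} and for time-independent Lipschitz coefficients \cite{BM}. It was recently proved for heat equations with bounded space-time potentials, by Zhu \cite{Zhu} in one dimension and by M.~Wang and C.~Zhang \cite{WZh} in general. Linear stochastic equations with analytic coefficients are treated, with a single control, in \cite{LiuWu}. These results do not transfer directly to the grid, where unique continuation is false. Moreover, an arbitrary set of nodes has structure at the scale $h$, at which discrete Carleman estimates give no information.

The purpose of this paper is to prove uniform $\phi$-null controllability for the system of \cite{LPP2} when only the \emph{number} of controlled nodes is prescribed. To our knowledge this is new even for deterministic linear equations with bounded potentials. The idea is that, around most points, the local order of growth of an adjoint solution decreases like a power of the scale. It thus becomes bounded before the scale $h$ is reached.

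\subsection{Notation and assumptions}
Let $B$ be a real Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\mathbb F=(\mathcal F_t)$. We denote by $L^2_{\mathbb F}(0,T;H)$ the space of square integrable progressive $H$-valued processes.

Let $n\ge1$, $G=(0,1)^n$, $h=1/(N+1)$ and $\M=G\cap h\Z^n$. Functions on $\M$ are extended by zero to the nodes of $\partial G$. For $S\subset\R^n$ put
\[
|S|_h=h^n\,\#(S\cap h\Z^n),\qquad \|y\|_S^2=h^n\sum_{x\in S\cap h\Z^n}|y(x)|^2 .
\]
We write $\|y\|=\|y\|_\M$ for the norm of $L^2_h(\M)$, and $\|y\|_\E^2=\E\|y\|^2$. Set
\[
A_iy(x)=\frac{y(x+\frac h2e_i)+y(x-\frac h2e_i)}2,\qquad
D_iy(x)=\frac{y(x+\frac h2e_i)-y(x-\frac h2e_i)}h,
\]
$\nabla_hy=(A_iD_iy)_{i\le n}$ and $\mathcal Ay=\sum_iD_i(\gamma_iD_iy)$. The squared $H^1_h$ norm is $\|y\|^2$ plus the squared norms of the $D_iy$ on the dual meshes. We study
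\begin{equation}\label{sys}
\left\{\begin{aligned}
&dy=\big(\mathcal Ay+F_1(\omega,t,x,y,\nabla_hy)+\one_{\M_0}u\big)\,dt+\big(F_2(\omega,t,x,y,\nabla_hy)+U\big)\,dB,\\
&y(0)=y_0
\end{aligned}\right.
\end{equation}
in $(0,T)\times\M$, with controls $(u,U)\in\mathcal U:=L^2_{\mathbb F}(0,T;L^2_h(\M))^2$.

A set $S\subset\M$ has \emph{grain} $\ell\in[h,1]$ if it is a union, possibly empty, of blocks $h\Z^n\cap(x+[0,\ell)^n)$ with $x\in\R^n$. \emph{Every subset of $\M$ has grain $h$.} Our assumptions are as follows.
\begin{itemize}
\item[(A1)] The $\gamma_i:\Omega\times[0,T]\times\overline G\to[\gamma_0^{-1},\gamma_0]$ are progressive, and almost surely $\gamma_0$-Lipschitz in $(t,x)$.
\item[(A2)] $F_1$ and $F_2$ are progressive. As functions of $(y,\nabla_hy)\in\R^{1+n}$ they are $L$-Lipschitz and vanish at the origin.
\item[(A3)] The sets $\M_0=\M_0(\omega,t)\subset\M$ have grain $\ell$, the process $\one_{\M_0}$ is progressive, and $\int_0^T|\M_0(\omega,t)|_h\,dt\ge\delta$ almost surely.
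\end{itemize}
Constants $C$ may change between lines and never depend on $h$ or $\ell$.

\subsection{Main results}

\begin{theorem}\label{main}
There is $\alpha=\alpha(n,\gamma_0)\in(0,2]$ with the following property. Given $T,L,\delta>0$, there are $C,\kappa>0$, depending only on $n,\gamma_0,T,L,\delta$, such that under \textup{(A1)--(A3)}, for all $h$, $\ell\in[h,1]$ and $y_0\in L^2_{\mathcal F_0}(\Omega;L^2_h(\M))$, some $(u,U)\in\mathcal U$ and the corresponding solution of \eqref{sys} satisfy
\[
\E\int_0^T\big(\|u\|^2+\|U\|^2\big)\,dt\le C\,\E\|y_0\|^2,\qquad
\E\|y(T)\|^2\le C\phi\;\E\|y_0\|^2,
\]
where
\begin{equation}\label{phi}
\phi=\exp\big(-\kappa\,\ell^{2-\alpha}h^{-2}\big).
\end{equation}
In particular, $\phi=\exp(-\kappa h^{-\alpha})$ is achieved with no condition on the shape of $\M_0$.
\end{theorem}

\begin{remark}
A fixed open set contains a block of side independent of $h$. In that case $\phi=e^{-\kappa/h^2}$, in place of the rate $e^{-\kappa/h}$ of \cite{LPP2}. The rate \eqref{phi} remains better than $e^{-\kappa/h}$ whenever $\ell\ge h^{1/2}$. For $\ell=h$ it may be worse, since $\alpha$ comes from a compactness argument and may be small.

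For open sets, the weighted control bound of \cite{LPP2} also follows. Apply the theorem on $[0,T/2]$, and afterwards take $u=0$ and $U=-F_2$. For fixed Carleman parameters, the weights in \cite{LPP2} are bounded on $[0,T/2]$ and are at most $e^{C/h}$ later.
\end{remark}

\begin{remark}\label{rem:lower}
The remainder cannot be dropped, even for $n=1$. Take $\gamma_i=1$, $F_1=F_2=0$ and $1/h$ even. The function $\Psi=\prod_i\sin(\pi x_i/2h)$ satisfies $\mathcal A\Psi=-2nh^{-2}\Psi$, and the density of $\M_0=\{\Psi=0\}$ tends to $1-2^{-n}$. For $y_0=\Psi$ and any controls, $\E\langle y(T),\Psi\rangle=e^{-2nT/h^2}\|\Psi\|^2$.
\end{remark}

As in \cite{LPP2}, the term $F_2$ can be absorbed in $U$. The problem then reduces to the linear system
\begin{equation}\label{lin}
dy=(\mathcal Ay+ay+b\cdot\nabla_hy+\one_{\M_0}u)\,dt+U\,dB,\qquad y(0)=y_0 .
\end{equation}

\begin{theorem}\label{thm:lin}
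Assume \textup{(A1)} and \textup{(A3)}, and let $a,b_1,\dots,b_n$ be progressive and bounded by $L$. There are $\alpha=\alpha(n,\gamma_0)\in(0,2]$ and $C_0,\kappa>0$, depending only on $n,\gamma_0,T,L,\delta$, such that for every $y_0$ some control in \eqref{lin} gives
\[
\|(u,U)\|_{\mathcal U}\le C_0\|y_0\|_\E,\qquad \|y(T)\|_\E\le C_0\sqrt\phi\,\|y_0\|_\E ,
\]
with $\phi$ as in \eqref{phi}.
\end{theorem}

The core of the paper is an estimate at a single time for the deterministic equation
\begin{equation}\label{det}
\partial_tz=\mathcal Az+az-\sum_iA_iD_i(b_iz)\quad\text{in }\M .
\end{equation}
Here the $\gamma_i$ are deterministic and satisfy the bounds in (A1), and $a,b_i$ are measurable and bounded by $L$.

\begin{theorem}\label{thm:small}
There is $\beta=\beta(n,\gamma_0)\in(0,1]$ and, for all $L,\delta>0$, there is $K=K(n,\gamma_0,L,\delta)\ge1$ with the following property. Let $S\subset\M$ have grain $\ell$ and $|S|_h\ge\delta$, and let $K\le\lambda\le K^{-1}\ell^{1-\beta}/h$. Then every solution of \eqref{det} on $[-1/\lambda,0]$ satisfies
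\[
\|z(0)\|\le e^{K\lambda}\|z(0)\|_S+e^{-\lambda}\sup_{-1/\lambda\le t\le0}\|z(t)\| .
\]
\end{theorem}

We will take $\alpha=2\beta$.

Several ideas in the proof are borrowed. The subdivision into cubes of decreasing order is that of Logunov and Malinnikova \cite{LM} for elliptic equations. The convexity of Gaussian averages is due to Poon \cite{Po}, and the related Carleman weights appear in \cite{EFV,KT}. Gaussian averages and doubling estimates are also used in the continuous result \cite{WZh}. Limits of normalized logarithms are a standard device of large deviations. What has to be added here is a subdivision lemma that is valid on the lattice, with bounded terms in divergence form, in the whole range $\lambda h/r\ll1$, where $r$ is the scale. We also need a stopping rule that keeps the iteration within this range.

\subsection{Organization of the paper}
Section \ref{s:lin} derives Theorem \ref{thm:lin} from Theorem \ref{thm:small}, and Section \ref{s:non} proves Theorem \ref{main}. Section \ref{s:com} treats the limit $h\to0$ and lists open questions. Appendix \ref{a:A} proves Theorem \ref{thm:small} from two lemmas. Appendix \ref{a:B} contains a Carleman estimate, and Appendix \ref{a:C} proves the two lemmas.

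\section{\texorpdfstring{$\phi$}{phi}-null controllability of the linear system (proof of Theorem \ref{thm:lin})}\label{s:lin}

\subsection{Iteration in time}
The next argument is of Lebeau--Robbiano type \cite{LR,PW}. As in \cite{WZh,LiuWu}, time is divided according to the accumulated measure of the observation set.

\begin{lemma}\label{obs}
Let $S(t)\subset\M$ be measurable in $t$ and of grain $\ell$, with $\int_0^T|S(t)|_h\,dt\ge\delta$. There are $C,\kappa>0$, depending only on $n,\gamma_0,T,L,\delta$, such that the solutions of \eqref{det} satisfy
\[
\|z(T)\|^2\le C\int_0^T\|z(t)\|^2_{S(t)}\,dt+C\phi\|z(0)\|^2 .
\]
\end{lemma}

\begin{proof}
Replacing $z$ by $e^{-Ct}z$ and increasing $L$, we may assume that $\|z(t)\|$ is nonincreasing. Let $\mathcal O^2$ denote the integral in the statement. Since $|S(t)|_h\le1$, the set $I=\{t:|S(t)|_h\ge\delta/2T\}$ has measure at least $\delta/2$. Take $K$ from Theorem \ref{thm:small} for the density $\delta/2T$, and put
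\[
\lambda_*=\frac{\ell^{1-\beta}}{Kh},\qquad M=K+\frac{16}\delta,\qquad m=\Big\lfloor\frac{\delta\lambda_*}8\Big\rfloor,\qquad\lambda_j=\min(Mj^2,\lambda_*).
\]
The lemma is trivial for bounded $\lambda_*$. We may thus assume $\lambda_*\ge K$, $m\ge\delta\lambda_*/16$ and $\lambda_m=\lambda_*$.

We have $\sum_{j\le m}2/\lambda_j\le4/M+2m/\lambda_*\le\delta/2$. Hence there are $T=t_0>\dots>t_m\ge0$ with $|I\cap(t_j,t_{j-1})|=2/\lambda_j$. The set $I\cap(t_j+1/\lambda_j,t_{j-1})$ has measure at least $1/\lambda_j$, so it contains a time $t$ with $\|z(t)\|_{S(t)}^2\le\lambda_j\mathcal O^2$. Theorem \ref{thm:small} at that time gives
\[
\|z(t_{j-1})\|\le e^{(K+1)\lambda_j}\mathcal O+e^{-\lambda_j}\|z(t_j)\| .
\]
Since $\lambda_i\ge(i/j)^2\lambda_j$ for $i\le j$, we have $\sum_{i\le j}\lambda_i\ge j\lambda_j/3$. Therefore
\[
\|z(T)\|\le\mathcal O\sum_{j=1}^me^{(K+2-j/3)\lambda_j}+e^{-\delta\lambda_*^2/48}\|z(0)\| .
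\]
The sum is bounded by a constant, because $1\le\lambda_j\le Mj^2$.
\end{proof}

\subsection{Observability of the backward equation}
The reduction of a linear stochastic problem to a pathwise one is the principle of \cite{LW1}. We use it in dual form. Let $\mathcal B=\mathcal A+a+b\cdot\nabla_h$, so that $\mathcal B^*$ is the operator in \eqref{det}. For $z_T\in L^2_{\mathcal F_T}(\Omega;L^2_h(\M))$, let $(z,Z)$ solve
\[
dz=-\mathcal B^*z\,dt+Z\,dB,\qquad z(T)=z_T .
\]
For each $\omega$, let $\hat z$ solve $\partial_t\hat z=-\mathcal B^*\hat z$ with $\hat z(T)=z_T$. This process need not be adapted. Let $\Delta_h=\sum_iD_i^2$, and let $p$ solve $dp=\Delta_hp\,dt+Z\,dB$ with $p(0)=0$. It\^o's formula gives
\[
\E\|p(T)\|^2+\E\int_0^T\|p\|_{H^1_h}^2\,dt\le C\,\E\int_0^T\|Z\|^2dt .
\]
The difference $e=z-\hat z-p$ solves, path by path,
\[
\partial_te=-\mathcal B^*e-(\mathcal B^*+\Delta_h)p,\qquad e(T)=-p(T).
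\]
The operator $\mathcal B^*+\Delta_h$ is uniformly bounded from $H^1_h$ to its dual. The deterministic energy estimate thus gives $\E\sup_t\|e\|^2\le C\,\E\int_0^T\|Z\|^2dt$.

Now apply Lemma \ref{obs} to $\hat z(T-t)$ for almost every $\omega$. Its constants do not depend on $\omega$. Taking expectations and writing $\hat z=z-p-e$, we obtain
\begin{equation}\label{sobs}
\E\|z(0)\|^2\le C_0^2\Big(\E\int_0^T\big(\|\one_{\M_0}z\|^2+\|Z\|^2\big)dt+\phi\,\E\|z_T\|^2\Big).
\end{equation}

\subsection{Construction of the controls}
By \eqref{sobs}, the linear functional
\[
(\one_{\M_0}z,Z,\sqrt\phi\,z_T)\mapsto-\E\langle y_0,z(0)\rangle
\]
is well defined and has norm at most $C_0\|y_0\|_\E$. Represent it by $(u,U,\zeta)\in\mathcal U\times L^2_{\mathcal F_T}(\Omega;L^2_h(\M))$ with the same bound. For the solution of \eqref{lin}, It\^o's formula gives
\[
\E\langle y(T),z_T\rangle=\E\langle y_0,z(0)\rangle+\E\int_0^T\big(\langle u,\one_{\M_0}z\rangle+\langle U,Z\rangle\big)dt=-\sqrt\phi\,\E\langle\zeta,z_T\rangle .
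\]
Hence $y(T)=-\sqrt\phi\,\zeta$, and Theorem \ref{thm:lin} follows. \qed

\section{Controllability of the semilinear system (proof of Theorem \ref{main})}\label{s:non}

The contraction argument of \cite{HLP,LPP2} needs a global Carleman weight, which we do not have. We use a continuation in the initial datum instead, in the spirit of \cite{Su}. It relies on Ekeland's principle \cite{Ek}: a continuous function $\Phi$ that is bounded above on a nonempty complete metric space has a point $x$ such that $\Phi(x')-\Phi(x)\le\frac12d(x,x')$ for all $x'$.

Assume first that $F_2=0$. Consider two solutions whose initial data, additive drift sources and diffusion terms differ by $\bar y_0$, $\bar g$ and $\bar U$. By It\^o's formula and Gronwall's lemma, their difference $\bar y$ satisfies
\begin{equation}\label{stab}
\sup_t\E\|\bar y(t)\|^2+\E\int_0^T\|\bar y\|^2_{H^1_h}dt\le C\,\E\Big(\|\bar y_0\|^2+\int_0^T\big(\|\bar g\|^2+\|\bar U\|^2\big)dt\Big).
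\end{equation}
Put $\varrho=C_0\|y_0\|_\E$, which we may assume positive. We claim that for every $\eta>0$ there is $\mathbf u=(u,U)$ with
\begin{equation}\label{claim}
\|\mathbf u\|_{\mathcal U}\le\varrho,\qquad\|y(T)\|_\E\le\sqrt\phi\,\varrho+\eta .
\end{equation}

Mollify $F_1$ in $(y,\nabla_hy)$ and subtract the value at the origin. This preserves (A2), and changes $F_1$ by a uniformly small amount. By \eqref{stab}, it changes $y(T)$ by a small amount, uniformly in $\mathbf u$. It therefore suffices to prove \eqref{claim} when $F_1$ is $C^1$ in these variables.

Let $Y(s,\mathbf u)$ be the solution with initial datum $sy_0$ and control $\mathbf u$. Define
\[
\Sigma=\big\{(s,\mathbf u)\in[0,1]\times\mathcal U:\ \|\mathbf u\|_{\mathcal U}\le s\varrho,\ \ \|Y(s,\mathbf u)(T)\|_\E\le s(\sqrt\phi\,\varrho+\eta)\big\}.
\]
This set contains $(0,0)$. By \eqref{stab} it is complete for the distance $d=\max(|s-s'|,\|\mathbf u-\mathbf u'\|_{\mathcal U}/\varrho)$. Ekeland's principle gives $(s,\mathbf u)\in\Sigma$ such that $s'-s\le d/2$ for all $(s',\mathbf u')\in\Sigma$.

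Suppose that $s<1$, and let $Y=Y(s,\mathbf u)$. Let $(a,b)$ be the gradient of $F_1$ at $(Y,\nabla_hY)$. Theorem \ref{thm:lin} gives a control $\mathbf w$ and a solution $\xi$ of \eqref{lin} with
\[
\xi(0)=y_0,\qquad\|\mathbf w\|_{\mathcal U}\le\varrho,\qquad\|\xi(T)\|_\E\le\sqrt\phi\,\varrho .
\]
The process $Y+\tau\xi$ solves the equation of $Y(s+\tau,\mathbf u+\tau\mathbf w)$ up to the drift error
\[
F_1(Y+\tau\xi,\nabla_hY+\tau\nabla_h\xi)-F_1(Y,\nabla_hY)-\tau(a\xi+b\cdot\nabla_h\xi).
\]
By dominated convergence, this error is $o(\tau)$ in $L^2_{\mathbb F}(0,T;L^2_h(\M))$. Then \eqref{stab} shows that $(s+\tau,\mathbf u+\tau\mathbf w)\in\Sigma$ for small $\tau>0$. This point lies at distance $\tau$ from $(s,\mathbf u)$, a contradiction. Hence $s=1$, which proves \eqref{claim}. The choice $\eta=\sqrt\phi\,\varrho$ gives the theorem when $F_2=0$.

For general $F_2$, the same process $y$ is the solution of \eqref{sys} with controls $u$ and $U-F_2(\cdot,y,\nabla_hy)$. By (A2) and \eqref{stab}, this pair has norm at most $C\|y_0\|_\E$. \qed

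\section{Comments and concluding remarks}\label{s:com}

Since the constants do not depend on the shape of $\M_0$, we can let $h\to0$. On the cube, and for diagonal diffusion, this extends the forward controllability results of \cite{HLP,ZXL} from open to measurable sets.

\begin{corollary}\label{cor}
Assume \textup{(A1)} and \textup{(A2)}, with $F_1,F_2$ defined and jointly measurable for $x\in G$. Let $E\subset(0,T)\times G$ be a deterministic set of positive measure. For every $y_0\in L^2(G)$ there are $u,U\in L^2_{\mathbb F}(0,T;L^2(G))$, of norm at most $C\|y_0\|_{L^2(G)}$, such that
\[
dy=\Big(\sum_i\partial_i(\gamma_i\partial_iy)+F_1(\cdot,y,\nabla y)+\one_Eu\Big)dt+\big(F_2(\cdot,y,\nabla y)+U\big)dB,\qquad y|_{\partial G}=0,
\]
has a variational solution with $y(0)=y_0$ and $y(T)=0$ almost surely.
\end{corollary}

\begin{proof}
As before, we may take $F_2=0$. Consider first a deterministic linear equation with coefficients $a,b_i$ bounded by $L$. Discretize $a$, $b$ and $y_0$ by averaging over the cells $x+[-h/2,h/2)^n$. Let $S_h(t)$ consist of the nodes whose cell is at least half filled by the section $E_t$. As piecewise constant functions, the discrete coefficients and $\one_{S_h}$ converge boundedly and in measure to $a$, $b$ and $\one_E$.

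Lemma \ref{obs} with $\ell=h$ and duality give uniformly bounded controls $u_h$ with $\|y_h(T)\|\to0$. The states $y_h$ are bounded in $L^2(0,T;H^1_h)$. Along a subsequence, $u_h$ and $y_h$ converge weakly to some $u$ and $y\in L^2(0,T;H^1_0(G))$, and both $D_iy_h$ and $A_iD_iy_h$ converge weakly to $\partial_iy$. Testing with smooth functions shows that $y$ solves the continuous equation with control $\one_Eu$, and that $y(T)=0$. By duality, the continuous adjoint equation satisfies the estimate of Lemma \ref{obs} with $\phi=0$. The constant depends only on $n,\gamma_0,L,T,|E|$.

The rest of Section \ref{s:lin} and the proof of \eqref{claim} use only well-posedness, It\^o's formula and energy estimates. These hold in the triple $H^1_0\subset L^2\subset H^{-1}$, for forward and backward equations; see \cite{LZ}. They hold on any subinterval of $[0,T]$ and for random initial data. So \eqref{claim} is true with $\phi=0$ on each time interval in which $E$ has positive measure.

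Choose such intervals $(T_k,T_{k+1})$, with $T_0=0$ and $T_k\uparrow T_*\le T$, and let $C_k\ge1$ be their cost constants. On the $k$th interval choose $\eta$ so that $C_{k+1}\|y(T_{k+1})\|_\E\le2^{-k}\|y_0\|$. The concatenated control has norm at most $C\|y_0\|$, and $y(T_*)=0$ by continuity. Use the zero control after $T_*$.
\end{proof}

Two questions remain. We have not determined the best $\alpha$ for arbitrary node sets, and Remark \ref{rem:lower} shows only that it cannot exceed $2$. Also, as in \cite{LPP2}, the control $U$ acts on all of $\M$. This is used in \eqref{sobs} and in the removal of $F_2$, and our method does not localize it.

\appendix

\section{Proof of Theorem \ref{thm:small}}\label{a:A}

\subsection{Good cubes}
We may assume $z(0)\ne0$. Extend $z$ to $h\Z^n$ as a $2$-periodic function, odd in each variable. Extend $\gamma_i$ and $a$ evenly. Extend $b_i$ oddly in $x_i$ and evenly in the other variables, and set $a=b_i=0$ on the reflection hyperplanes. Both sides of \eqref{det} are then odd in each variable, so \eqref{det} holds on all of $h\Z^n$. Continue the solution to $t>0$ with the coefficients $\gamma_i(0,\cdot)$ and $a=b_i=0$.

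By a cube we mean a half-open dyadic cube $q$, with centre $x_q$ and side $r_q$. We call $q$ \emph{$\lambda$-good} if $z$ is defined on $[-r_q^2/\lambda,0]$ and
\begin{equation}\label{good}
\sup_{-r_q^2/\lambda\le t\le0}\big\|e^{-\lambda|x-x_q|/r_q}z(t)\big\|_{\R^n}\le e^\lambda\|z(0)\|_q .
\end{equation}
A $\lambda$-good cube is $\lambda'$-good for every $\lambda'\ge\lambda$. It satisfies $\|z(0)\|_q>0$ and
\begin{equation}\label{chain}
\|z(0)\|_{\{|x-x_q|\le D\}}\le e^{\lambda(1+D/r_q)}\|z(0)\|_q\qquad(D>0).
\end{equation}
The following two lemmas are proved in Appendix \ref{a:C}.

\begin{lemma}[Subdivision]\label{sub}
There are $\Lambda_0\ge1$, $J\in\mathbb N$ and $\epsilon_0\in(0,1)$, depending only on $n$ and $\gamma_0$, with the following property. Let $q$ be $\lambda$-good, and let $1/\lambda$, $(1+L)r_q$ and $\lambda h/r_q$ be at most $\epsilon_0$. Then:
\begin{itemize}
\item[(i)] Every cube of the same size that shares a face with $q$ is $\Lambda_0\lambda$-good.
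\item[(ii)] For some $j\in\{1,\dots,J\}$, each subcube $q'$ of side $2^{-j}r_q$ is $\lambda_{q'}$-good, where the numbers $\lambda_{q'}>0$ have mean at most $\lambda/2$.
\end{itemize}
\end{lemma}

\begin{lemma}[Bounded order]\label{bdd}
Given $\lambda\ge1$ and $\delta'>0$, there is $c=c(n,\gamma_0,\lambda,\delta')>0$ with the following property. If $q$ is $\lambda$-good, $(1+L)r_q\le c$, $h/r_q\le c$ and $|S\cap q|_h\ge\delta'r_q^n$, then $\|z(0)\|_S\ge c\|z(0)\|_q$.
\end{lemma}

\subsection{The first generation}
If $\ell<8h$, let $S^\circ=S$. Otherwise let $S^\circ$ be the set of nodes $x$ such that all nodes of $x+[-\ell/4,\ell/4]^n$ belong to $S$. In both cases
\[
|S^\circ|_h\ge\delta_1:=16^{-n}\delta .
\]
Indeed, when $\ell\ge8h$, take a maximal disjoint subfamily of the sets $x+[0,\ell)^n$ that define $S$. Their triples cover $S$ and contain at most $(4\ell/h)^n$ nodes each. Their middle halves contain at least $(\ell/4h)^n$ nodes each, all in $S^\circ$.

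Let $c$ be given by Lemma \ref{bdd} for the parameters $1/\epsilon_0$ and $\delta_1/2$. Put
\[
\beta=1/J,\qquad\Theta=2^{n+1}/\delta_1,\qquad\eta=\min(\epsilon_0,2^{-J}c,2^{-J-1}).
\]
Fix a dyadic $r_0$ with $(1+L)r_0\le\eta$, and let $\lambda_0=2\Lambda_0^{n/r_0}\lambda$. If $K$ is large, the hypothesis on $\lambda$ gives $\lambda\ge1/\epsilon_0$ and
\begin{equation}\label{range}
4\Theta r_0^{-1}\lambda_0h\ell^{\beta-1}\le\eta .
\end{equation}

We may assume $\sup_{[-1/\lambda,0]}\|z(t)\|\le e^\lambda\|z(0)\|$, since otherwise the theorem holds. Divide $[0,1)^n$ into cubes of side $r_0$. One of them satisfies $\|z(0)\|_q\ge r_0^{n/2}\|z(0)\|$. Summing over the reflected copies of $G$, the left side of \eqref{good} with parameter $2\lambda$ is at most $C(n)e^\lambda\|z(0)\|$. So this cube is $2\lambda$-good if $K$ is large. By \eqref{range}, we may apply Lemma \ref{sub}(i) up to $n/r_0$ times. Thus all the cubes of side $r_0$ in $[0,1)^n$ are $\lambda_0$-good. They form generation $0$, with labels $\lambda_q=\lambda_0$.

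\subsection{The stopping rule}
We stop at a cube $q$ of generation $k$ if at least one of the following holds:
\[
\text{(S1) }\ \lambda_q>\Theta2^{-k}\lambda_0,\qquad
\text{(S2) }\ \lambda_q<1/\epsilon_0,\qquad
\text{(S3) }\ r_q\le\ell/4 .
\]
Otherwise we subdivide $q$ by Lemma \ref{sub}(ii), which also provides the labels of its children. To see that the lemma applies, note that $r_q\ge2^{-Jk}r_0$, so $2^{-k}\le(r_q/r_0)^\beta$. By \eqref{range},
\[
\lambda_qh/r_q\le\Theta\lambda_0r_0^{-\beta}h\,r_q^{\beta-1}\le\eta .
\]
This also shows that every cube in the construction has $h/r_q\le2^J\eta\le\min(c,1/2)$.

By (S3) the process ends, and the stopped cubes partition $[0,1)^n$. The sum $\sum_q2^{k(q)}\lambda_qr_q^n$ does not increase at a subdivision, so it is at most $\lambda_0$. Hence the stopped cubes satisfying (S1) have total volume at most $1/\Theta$. Since $|q|_h\le2^nr_q^n$, they carry at most $\delta_1/2$ of $|S^\circ|_h$. Consequently some stopped cube $q$ fails (S1) and satisfies $|S^\circ\cap q|_h\ge\delta_1r_q^n/2$.

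If $q$ satisfies (S2), Lemma \ref{bdd} gives $\|z(0)\|_q\le c^{-1}\|z(0)\|_S$. If it satisfies (S3), then $\ell\ge8h$. Since $q$ meets $S^\circ$, all its nodes lie in $S$, and $\|z(0)\|_q\le\|z(0)\|_S$.

Let $q_0\supset\dots\supset q_k=q$ be the chain of ancestors. None of them satisfies (S1), so $\sum_i\lambda_{q_i}\le2\Theta\lambda_0$. By \eqref{chain},
\[
\|z(0)\|\le e^{(1+\sqrt n/r_0)\lambda_0}\|z(0)\|_{q_0},\qquad
\|z(0)\|_{q_{i-1}}\le e^{(1+2^J\sqrt n)\lambda_{q_i}}\|z(0)\|_{q_i}.
\]
Combining these bounds gives $\|z(0)\|\le e^{K\lambda}\|z(0)\|_S$ for $K$ large. \qed

\section{Technical steps for the Carleman estimate}\label{a:B}

\subsection{Rescaling}
Let $q$ be $\lambda$-good. Put $r=r_q$, $\eps=1/\lambda$ and $\bar\gamma_i=\gamma_i(0,x_q)$. We change variables so that $(t,x)$ stands for the original point $\big(\eps r^2t,\ x_q+r(\sqrt{\bar\gamma_i}\,x_i)_i\big)$. The new lattice has steps $h_i=h/(r\sqrt{\bar\gamma_i})$ and shifts $\tau_iw=w(\cdot+h_ie_i)$. From now on $\|\cdot\|$ is the $L^2$ norm on this whole lattice, each node having mass $h_1\cdots h_n$. Set
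\[
\mu_i=h_i/\eps,\qquad\partial_i^+=(\tau_i-1)/h_i,\qquad d_i=\eps\partial_i^+,\qquad d_i^*=(\tau_i^{-1}-1)/\mu_i .
\]
Let $\|w\|_1^2=\|w\|^2+\sum_i\|d_iw\|^2$, and let $\|\cdot\|_{-1}$ be the dual norm. Equation \eqref{det} becomes
\[
\Lc z:=\eps\partial_tz+\sum_id_i^*(\tilde\gamma_id_iz)-\eps\mathcal Rz=0,\qquad
\mathcal Rz=\tilde az+\sum_i(d_i-d_i^*)(\tilde b_iz),
\]
for $t\ge-1$. Here $\tilde\gamma_i$ is the rescaling of $\gamma_i(\cdot+he_i/2)/\bar\gamma_i$, so that $\gamma_0^{-2}\le\tilde\gamma_i\le\gamma_0^2$. Also $\tilde a=\eps r^2a$ and $\tilde b_i=-rb_i/(2\sqrt{\bar\gamma_i})$. We normalize $z$ so that $z(0)$ has norm $1$ on the rescaled cube $q$.

We always consider sequences of such data with $\eps\le1$, $(1+L)r\to0$ and $\lambda h/r\to0$, and we omit the index of the sequence. Then
\begin{equation}\label{seq}
\mu_i\to0,\qquad\tilde\gamma_i\to1\ \text{ in }W^{1,\infty}_{\rm loc},\qquad\tilde a,\tilde b_i\to0\ \text{ uniformly}.
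\end{equation}
All statements are meant for sufficiently late terms of the sequence.

\subsection{The conjugated operator}
Let $\varphi(t,x)$ be Lipschitz. Put
\begin{gather*}
c_i=\tilde\gamma_i\cosh(\mu_i\partial_i^+\varphi),\qquad k_i=\tilde\gamma_i\mu_i^{-1}\sinh(\mu_i\partial_i^+\varphi),\\
W=\partial_t\varphi+\sum_i\mu_i^{-2}(1+\tau_i^{-1})(c_i-\tilde\gamma_i).
\end{gather*}
Writing out the three-point stencil in each direction gives the exact identity
\[
\Lc_\varphi:=e^{\varphi/\eps}\Lc e^{-\varphi/\eps}=P-\eps\mathcal R_\varphi,\qquad
P=\eps\partial_t+\sum_i(k_id_i-d_i^*k_i)+\mathsf S,
\]
where $\mathsf S=\sum_id_i^*c_id_i-W$ and $\mathcal R_\varphi=e^{\varphi/\eps}\mathcal Re^{-\varphi/\eps}$. Conjugation changes $d_i$ and $d_i^*$ by uniformly bounded operators, so $\|\mathcal R_\varphi w\|_{-1}\le C\|w\|$. The sum in $P$ is antisymmetric, and $c_i\ge\gamma_0^{-2}$. Hence
\begin{equation}\label{en}
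\eps\frac d{dt}\|w\|^2+\gamma_0^{-2}\sum_i\|d_iw\|^2\le2\langle Ww,w\rangle+C\eps\|w\|^2+2\langle\Lc_\varphi w,w\rangle .
\end{equation}
Use \eqref{good} for $t\le0$, and \eqref{en} with $\varphi=-\sqrt{\gamma_0}\,|x|$ and $w=e^{\varphi/\eps}z$ for $t\ge0$. We obtain $C_1=C_1(n,\gamma_0)$ such that
\begin{equation}\label{growth}
\sup_{|t|\le1}\|e^{-C_1|x|/\eps}z(t)\|\le e^{C_1/\eps}.
\end{equation}

When $\varphi$ is smooth, \eqref{seq} gives
\begin{equation}\label{coef}
c_i\to1,\qquad k_i\to\partial_i\varphi,\qquad W\to W_0:=\partial_t\varphi+|\nabla\varphi|^2\qquad\text{in }W^{1,\infty}_{\rm loc}.
\end{equation}
For compactly supported $w$, only the values of $\varphi$ near the support matter. We will use the identities
\begin{equation}\label{id}
[d_i,g]=\eps(\partial_i^+g)\tau_i,\qquad
\langle gw,(d_i-d_i^*)w\rangle=-\eps\langle(\partial_i^+g)w,\tau_iw\rangle .
\end{equation}
Let $\chi$ be a smooth cutoff. By the first identity, $[d_i^*c_id_i,\chi]$ is bounded from $\|\cdot\|_1$ to $\|\cdot\|$. It is antisymmetric, so it is also bounded from $\|\cdot\|$ to $\|\cdot\|_{-1}$. It follows that
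\begin{equation}\label{comm}
\|[P,\chi]w\|\le C\|w\|_1,\qquad\|[\Lc_\varphi,\chi]w\|_{-1}\le C\|\one_{\mathcal N}w\|,
\end{equation}
where $\mathcal N$ is any fixed neighbourhood of $\operatorname{supp}\nabla_{t,x}\chi$.

\subsection{The cross-product}

\begin{lemma}\label{carl}
Assume also that $\eps\to0$. Let $0<\sigma<1$ and $y\in\R^n$, let $\psi$ be smooth with $\psi''>0$, and let
\[
\varphi(t,x)=-\frac{|x-y|^2}{8\theta}+\psi(\log\theta),\qquad\theta=\sigma-t .
\]
For every compact $\mathcal K\subset(-1,\sigma)\times\R^n$ there is $C$ such that all $w$ supported in $\mathcal K$, and of class $H^1$ in time, satisfy
\[
\eps^2\sup_t\|w(t)\|^2\le C\int\|\Lc_\varphi w\|_{-1}^2\,dt .
\]
\end{lemma}

\begin{proof}
In this proof, norms and inner products include integration in time.

\emph{Step 1: the bound $\eps\|w\|^2\le C\|Pw\|^2$.} Let $\mathsf A=\eps\partial_t+\sum_jk_j(d_j-d_j^*)$. By \eqref{id}, the operator $P-\mathsf A-\mathsf S$ has norm $O(\eps)$. It therefore suffices to treat $\mathsf A+\mathsf S$.

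Put $\mathcal E^2=\|\mathsf Sw\|^2+\|w\|^2$. Testing $\mathsf Sw$ against $w$ gives $\|w\|_1\le C\mathcal E$. Moreover,
\[
\sum_{i,j}\|d_id_jw\|^2=\Big\|\sum_id_i^*d_iw\Big\|^2=\Big\|\mathsf Sw+Ww-\sum_id_i^*(c_i-1)d_iw\Big\|^2 .
\]
By \eqref{coef} and absorption, $\|d_id_jw\|\le C\mathcal E$. Since $\tau_j-1=\mu_jd_j$ and $d_j+d_j^*=-\mu_jd_j^*d_j$, we get
\begin{equation}\label{shift}
\|(\tau_j-1)w\|+\|(\tau_j-1)d_iw\|+\|(d_j+d_j^*)w\|=o(1)\mathcal E .
\end{equation}
Integration by parts in time and \eqref{id} give
\begin{align*}
\langle\mathsf Sw,\eps\partial_tw\rangle&=\frac\eps2\langle(\partial_tW)w,w\rangle-\frac\eps2\sum_i\langle(\partial_tc_i)d_iw,d_iw\rangle,\\
\langle d_i^*c_id_iw,k_j(d_j-d_j^*)w\rangle&=-\eps\langle\partial_j^+(c_ik_j)\,d_iw,\tau_jd_iw\rangle\\
&\quad+\eps\langle c_i(\partial_i^+k_j)d_iw,\tau_i(d_j-d_j^*)w\rangle,\\
-\langle Ww,k_j(d_j-d_j^*)w\rangle&=\eps\langle\partial_j^+(Wk_j)\,w,\tau_jw\rangle .
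\end{align*}
Add these identities, and use \eqref{coef}, \eqref{shift} and $\nabla^2\varphi=-\mathrm{Id}/(4\theta)$. We obtain
\begin{align*}
\eps^{-1}\langle\mathsf Sw,\mathsf Aw\rangle
&=\sum_i\Big\langle\frac{n-2}{4\theta}d_iw,d_iw\Big\rangle+\Big\langle\Big(\frac{\partial_tW_0}2+\operatorname{div}(W_0\nabla\varphi)\Big)w,w\Big\rangle+o(1)\mathcal E^2\\
&=\Big\langle\frac{n-2}{4\theta}\mathsf Sw,w\Big\rangle+\langle Vw,w\rangle+o(1)\mathcal E^2,
\end{align*}
where $V=\frac12\partial_tW_0+\nabla\varphi\cdot\nabla W_0-W_0/(2\theta)$. Here $W_0=-|x-y|^2/(16\theta^2)-\psi'/\theta$, so
\[
V=\Big(-\frac1{16}+\frac1{32}+\frac1{32}\Big)\frac{|x-y|^2}{\theta^3}+\frac{\psi''-\psi'}{2\theta^2}+\frac{\psi'}{2\theta^2}=\frac{\psi''}{2\theta^2}\ge c>0\quad\text{on }\mathcal K .
\]
Therefore
\[
\|(\mathsf A+\mathsf S)w\|^2\ge\|\mathsf Sw\|^2+2c\eps\|w\|^2-C\eps\|\mathsf Sw\|\,\|w\|-o(\eps)\mathcal E^2\ge c\eps\|w\|^2 .
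\]

\emph{Step 2: the negative norm.} Take $\chi\in C_c^\infty((-1,\sigma)\times\R^n)$ equal to $1$ near $\mathcal K$. Modify $\varphi$ away from $\operatorname{supp}\chi$ so that it is smooth and compactly supported. Let $M=1+\sup|W|$, and solve
\[
(P+M)w_1=Pw,\qquad w_1(-1)=0 .
\]
This is a linear differential equation with bounded operators on the lattice. Testing it against $w_1$ gives $\|w_1\|_1\le C\|Pw\|_{-1}$. Since $\chi Pw=Pw$,
\[
P(w-\chi w_1)=M\chi w_1-[P,\chi]w_1 .
\]
Step 1 on $\operatorname{supp}\chi$ and \eqref{comm} now yield $\eps^{1/2}\|w\|\le C\|Pw\|_{-1}$. The term $\|\eps\mathcal R_\varphi w\|_{-1}\le C\eps\|w\|$ can be absorbed, so $\eps^{1/2}\|w\|\le C\|\Lc_\varphi w\|_{-1}$. Inserting this in \eqref{en} proves the lemma.
\end{proof}

\section{Technical steps for Lemmas \ref{sub} and \ref{bdd}}\label{a:C}

Until the last subsection, we consider a sequence as in Appendix \ref{a:B} with $\eps\to0$. We pass to a subsequence along which the $\bar\gamma_i$ converge. The rescaled cubes $q$ then converge to a box $\hat q$. They and their neighbours lie in the ball $\{|x|<R\}$, where $R=2\sqrt{n\gamma_0}$.

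\subsection{The logarithmic limit}
By \eqref{growth} and diagonal extraction, we may assume that
\[
\mathfrak m(O)=\lim\eps\log\sup_t\|\one_O(t,\cdot)z(t)\|\in[-\infty,\infty)
\]
exists for every bounded open rational box $O\subset(-1,1)\times\R^n$. Define $v(t,x)=\inf_{O\ni(t,x)}\mathfrak m(O)$. Define $f(x)$ in the same way from $z(0)$ and boxes in $\R^n$. Both functions are upper semicontinuous.

Let $\varphi$ be continuous, $\mathcal K$ compact and $O$ open. A finite covering gives the first of the following bounds, and the definition of $v$ gives the second:
\begin{equation}\label{LD}
\begin{aligned}
\limsup\eps\log\sup_t\|\one_{\mathcal K}e^{\varphi/\eps}z\|&\le\sup_{\mathcal K}(v+\varphi),\\
\liminf\eps\log\sup_t\|\one_Oe^{\varphi/\eps}z\|&\ge\sup_O(v+\varphi).
\end{aligned}
\end{equation}
The same bounds hold for $z(0)$ and $f$. Together with \eqref{growth} and the normalization, they give
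\begin{equation}\label{vb}
f\le v(0,\cdot),\qquad v(t,x)\le C_1(1+|x|),\qquad\max_{|x|\le R}f\ge0 .
\end{equation}
For $\theta>0$ define
\[
v^\theta(t,y)=\sup_x\Big(v(t,x)-\frac{|x-y|^2}{8\theta}\Big),\qquad
f^\theta(y)=\sup_x\Big(f(x)-\frac{|x-y|^2}{8\theta}\Big).
\]
Both are nondecreasing in $\theta$. The second supremum is finite and attained.

\begin{lemma}\label{conv}
Let $y\in\R^n$.
\begin{itemize}
\item[(i)] For $-1<t_1<t_2<1$, we have $v^\theta(t_2,y)\le v^{\theta+(t_2-t_1)/2}(t_1,y)$.
\item[(ii)] For $0<\sigma<1$, the quantity $v^\theta(\sigma-\theta,y)$ is a finite convex function of $\log\theta$ on $0<\theta<1+\sigma$. Moreover $v^\sigma(0,y)=f^\sigma(y)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take $\varphi=-|x-y|^2/(8\theta+4(t_2-t))$ on $[t_1,t_2']$, with $t_2'$ slightly larger than $t_2$. Then $W_0=0$. Given $M>0$, let $w=\chi e^{\varphi/\eps}z$, where $\chi(x)\in[0,1]$ is a cutoff equal to $1$ on a large ball. By \eqref{comm} and \eqref{growth}, $\|\Lc_\varphi w\|_{-1}\le e^{-M/\eps}$ if the ball is large enough. Then \eqref{en}, \eqref{coef} and Gronwall's lemma give
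\[
\sup_{[t_1,t_2']}\|w(t)\|\le e^{o(1)/\eps}\big(\|w(t_1)\|+e^{-M/\eps}\big).
\]
Apply \eqref{LD}, and let $M$ and the ball grow. This proves (i). For $t_1=0$ the same argument gives
\begin{equation}\label{fw}
v^\theta(t,y)\le f^{\theta+t/2}(y)\qquad(0<t<1).
\end{equation}

(ii) Put $H(s)=v^{e^s}(\sigma-e^s,y)$. Fix $s_1<s_2<\log(1+\sigma)$, and let $\psi$ and $\varphi$ be as in Lemma \ref{carl}. The number $m=\sup_{[s_1,s_2]}(H+\psi)$ is the supremum of $v+\varphi$ over the corresponding closed time slab. We claim that it is attained at $s_1$ or $s_2$.

Otherwise $m$ is finite. For small $\eta>0$, the set $\{v+\varphi\ge m-\eta\}$ in the slab is then a compact subset of its interior. Take a cutoff $\chi$, compactly supported in the open slab and equal to $1$ near this set. Apply Lemma \ref{carl} to $w=\chi e^{\varphi/\eps}z$, for which $\Lc_\varphi w=[\Lc_\varphi,\chi]e^{\varphi/\eps}z$. By \eqref{comm} and \eqref{LD} we get $m\le m-\eta$, a contradiction.

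Now let $l$ be affine with $l(s_j)\ge H(s_j)$ for $j=1,2$. Take $\psi=-l+\eta(s-s_1)(s-s_2)$ and let $\eta\to0$. This gives $H\le l$ on $[s_1,s_2]$. Since $H(\log\sigma)\ge f^\sigma(y)>-\infty$, it follows that $H$ is finite everywhere and convex, hence continuous. By \eqref{fw}, $v^{\sigma-t}(t,y)\le f^\sigma(y)$ for $0<t<\sigma$. Letting $t\to0$ gives the last assertion.
\end{proof}

\subsection{The frequency}
In this subsection and the next, constants $C$ depend only on $n$ and $\gamma_0$. For $0<\sigma\le1/4$ put
\[
\nu(y,\sigma)=v^{2\sigma}(-\sigma,y)-f^\sigma(y).
\]
Lemma \ref{conv}(i) gives
\begin{equation}\label{low}
f^{\sigma+\tau/2}(y)\le v^{\sigma+\tau}(-\tau,y)\qquad(0\le\tau<1).
\end{equation}
Let $x_1$ be a point where $f^\sigma(y)$ is attained. Taking $\tau=\sigma$ in \eqref{low}, and then testing $f^{3\sigma/2}(y)$ with $x_1$, we find
\begin{equation}\label{max}
f^{3\sigma/2}(y)\le f^\sigma(y)+\nu(y,\sigma),\qquad|x_1-y|^2\le24\,\sigma\,\nu(y,\sigma).
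\end{equation}

\begin{lemma}\label{freq}
There is $C_2=C_2(n,\gamma_0)$ such that $\nu(y,\sigma)\le C_2$ for $|y|\le R$ and $\sigma\le1/4$. Moreover, for each $\eta>0$, almost every point of $\{|y|<R\}$ has a neighbourhood $\mathcal N$ such that $\sup_{\mathcal N}\nu(\cdot,\sigma)\le\eta$ for all small $\sigma$.
\end{lemma}

\begin{proof}
Let $|y|\le R$. By \eqref{vb} and \eqref{low}, $v^{\sigma+1/2}(-1/2,y)\le C$ and $v^{\sigma+1/4}(-1/4,y)\ge-C$. Also $(\sigma+1/2)/(\sigma+1/4)\ge3/2$. Convexity therefore bounds the slope on $\theta\le\sigma+1/4$:
\begin{equation}\label{slope}
v^{\sigma+\tau}(-\tau,y)\le f^\sigma(y)+C_2\log(1+\tau/\sigma)\qquad(0\le\tau\le1/4).
\end{equation}
The first assertion follows.

Let $O_\eta$ be the open set of points that have a neighbourhood as in the statement. Fix $|y_0|<R$ and $\sigma_0\le1/4$, and let $f^{\sigma_0}(y_0)$ be attained at $x_1$. By \eqref{max}, $|x_1-y_0|\le C\sqrt{\sigma_0}$. Then \eqref{slope} gives
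\[
v(-\tau,x)\le f(x_1)+C\big(s+s^2+\tau/\sigma_0\big),\qquad s=|x-x_1|/\sqrt{\sigma_0},\quad0\le\tau\le1/4 .
\]
Let $\zeta>0$ be small. Take $\tau=\zeta\sigma_0$, $|y-x_1|<\zeta\sqrt{\sigma_0}$ and $0<\sigma\le\tau$. The last bound and \eqref{low} give
\begin{align*}
v^{\sigma+3\tau}(-3\tau,y)&\le f(x_1)+\sup_{s\ge0}\Big(C(s+s^2+\zeta)-\frac{(s-\zeta)_+^2}{32\zeta}\Big)\le f(x_1)+C\zeta,\\
v^{\sigma+\tau}(-\tau,y)&\ge f^{\tau/2}(y)\ge f(x_1)-\zeta/4 .
\end{align*}
Since $2\sigma\le\sigma+\tau$ and $\sigma+3\tau\ge2(\sigma+\tau)$, convexity yields $\nu(y,\sigma)\le C\zeta$.

Fix $\zeta$, independent of $\sigma_0$, with $C\zeta\le\eta$. For every small $\sigma_0$, the ball of radius $C\sqrt{\sigma_0}$ about $y_0$ then contains a ball of radius $\zeta\sqrt{\sigma_0}$ that lies in $O_\eta$. So $y_0$ is not a density point of the complement of $O_\eta$. Lebesgue's density theorem completes the proof.
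\end{proof}

\subsection{Return to the lattice}

\begin{lemma}\label{back}
There is $\eta_0=\eta_0(n,\gamma_0)>0$ with the following property. Let $\rho=2^{-j}\le1$, $\Lambda>0$ and $\sigma=\rho^2/\Lambda$. Let $q'$ be cubes of side $\rho r$ whose rescaled centres converge to $y$, with $|y|\le R$. Assume that
\begin{equation}\label{hyp}
\sigma\le\tfrac14,\qquad\sqrt\sigma+\rho\le\eta_0\Lambda,\qquad
\nu(y,s)\le\eta_0\Lambda\sqrt{s/\sigma}\quad\text{for }\sigma\le s\le\tfrac14 .
\end{equation}
Then $q'$ is eventually $\Lambda\lambda$-good.
\end{lemma}

\begin{proof}
Put $m=\eta_0\Lambda$. Iterating the first bound in \eqref{max} gives
\begin{equation}\label{fs}
f^s(y)\le f^\sigma(y)+Cm\sqrt{s/\sigma}\qquad(\sigma\le s\le1/4).
\end{equation}
For such $s$ and for $-\sigma\le t\le0$, Lemma \ref{conv}(i) then gives
\[
v(t,x)-\frac{|x-y|^2}{8s}\le v^{2s}(-s,y)\le f^\sigma(y)+Cm\sqrt{s/\sigma}.
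\]
Let $D=1+|x-y|/\rho$. If $\sigma D^2\le1/4$, the choice $s=\sigma D^2$ yields
\begin{equation}\label{lip}
v(t,x)\le f^\sigma(y)+\Lambda/8+CmD .
\end{equation}
Otherwise $1\le2\sqrt\sigma D$. Then \eqref{fs} with $s=1/4$ gives $f^\sigma(y)\ge-C-CmD$, while $v(t,x)\le C(1+\rho D)$ by \eqref{vb}. Since $1+\rho D\le2mD$, the bound \eqref{lip} holds in this case too.

Let $c_0=1/(4\sqrt{\gamma_0})$. Choose $\eta_0$ so that $\max(C,C_1)\eta_0\le c_0$ and $24\eta_0\le c_0^2$, with $C$ from \eqref{lip}. Let $f^\sigma(y)$ be attained at $x_1$. Then $f(x_1)$ is finite, $|x_1-y|\le c_0\rho$ by \eqref{max}, and
\[
v(t,x)\le f(x_1)+\Lambda/2+c_0\Lambda|x-y|/\rho\qquad(-\sigma\le t\le0).
\]

Consider \eqref{good} for $q'$ and $\Lambda\lambda$ in the rescaled variables. The time interval is $[-\sigma,0]$. The weight is at most $\exp\big((o(1)-4c_0\Lambda|x-y|/\rho)/\eps\big)$. Since $4c_0\Lambda/\rho\ge4C_1$, large $|x|$ contribute negligibly, by \eqref{growth}. So \eqref{LD} bounds the left side of \eqref{good} by $\exp((f(x_1)+\Lambda/2+o(1))/\eps)$.

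The rescaled $q'$ contains the open ball of radius $2c_0\rho$ about its centre, and hence a fixed neighbourhood of $x_1$. So the right side is at least $\exp((f(x_1)+\Lambda-o(1))/\eps)$, which is eventually larger.
\end{proof}

\begin{proof}[Proof of Lemma \ref{sub}]
Let $\Lambda_0=4+(2+C_2)/\eta_0$. Suppose that the lemma fails for $J=k$ and $\epsilon_0=1/k$, for every $k\ge2$. The counterexamples form a sequence of the kind studied above.

With $\Lambda=\Lambda_0$, condition \eqref{hyp} holds for all $\rho\le1$ and $|y|\le R$. So (i) eventually holds. Likewise, for each fixed $j$, all subcubes of side $2^{-j}r$ are eventually $\Lambda_0\lambda$-good.

By Lemma \ref{freq}, there are a compact set $\mathcal K\subset\hat q$ with $|\mathcal K|\ge(1-\frac1{4\Lambda_0})|\hat q|$ and a number $\sigma_1>0$ such that
\[
\nu(y,s)\le\eta_0/4\qquad\text{if }s\le\sigma_1\text{ and }\operatorname{dist}(y,\mathcal K)\le\sigma_1 .
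\]
For $s\ge\sigma_1$ we have $\nu\le C_2$. Hence, for a large fixed $j$, condition \eqref{hyp} holds with $\Lambda=1/4$ at the centre of each of the $2^{jn}$ sub-boxes of $\hat q$ that meets $\mathcal K$. The corresponding subcubes are eventually $\lambda/4$-good. The others form a proportion at most $1/(4\Lambda_0)$, so the mean label is at most $\lambda/4+\lambda/4$. Thus (i) and (ii) both hold for some $k\ge j$, a contradiction.
\end{proof}

\subsection{Proof of Lemma \ref{bdd}}
If the lemma fails, there is a sequence as in Appendix \ref{a:B}, now with $\eps=1/\lambda$ fixed, along which the norm of $z(0)$ on the rescaled set $S\cap q$ tends to $0$. We identify lattice functions with their piecewise constant extensions to the cells.

By \eqref{growth} and \eqref{en} with $\varphi=-C_1|x|$, the sequence $z$ is bounded in $L^\infty(-1,1;L^2_{\rm loc})$, and $\partial_i^+z$ is bounded in $L^2(-1,1;L^2_{\rm loc})$. By the equation, the functions $t\mapsto\langle z(t),\chi\rangle$ are uniformly Lipschitz for each $\chi\in C_c^\infty(\R^n)$. Along a subsequence, therefore, $z(t)\rightharpoonup z_\infty(t)$ in $L^2_{\rm loc}$ for every $t$, and $z_\infty$ is weakly continuous in time. The bound on $\partial_i^+z$ controls spatial translations, so the convergence is strong in $L^2(-1,1;L^2_{\rm loc})$. By \eqref{seq}, $\partial_tz_\infty=\eps\Delta z_\infty$ in $(-1,1)\times\R^n$. Thus $z_\infty$ is smooth, and real analytic in $x$.

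Inequality \eqref{en} with $\varphi=0$ and $w=\chi z$, together with \eqref{comm}, gives
\[
\|\chi z(0)\|^2\le\|\chi z(t)\|^2+C|t|\qquad(-1<t<0).
\]
Average over $t\in(-\eta,0)$, pass to the limit, and let $\eta\to0$. We get $\limsup\|\chi z(0)\|\le\|\chi z_\infty(0)\|_{L^2}$. Hence $z(0)\to z_\infty(0)$ strongly in $L^2_{\rm loc}$. By the normalization, $z_\infty(0)$ is not identically zero, so its zero set has measure zero.

The cells of the rescaled nodes of $S\cap q$ form uniformly bounded sets of measure at least $\delta'\gamma_0^{-n/2}$. The $L^2$ norm of $z_\infty(0)$ on such sets has a positive lower bound. By strong convergence the same is eventually true of $z(0)$, a contradiction. \qed

\begin{thebibliography}{99}
\bibitem{AEWZ} J. Apraiz, L. Escauriaza, G. Wang and C. Zhang, Observability inequalities and measurable sets, \emph{J. Eur. Math. Soc.} 16 (2014), 2433--2475.
\bibitem{BJW} Y. Bourroux, P. Jaming and Y. Wang, Approximate null-controllability of discrete heat equations with potentials on lattices, arXiv:2603.12765.
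\bibitem{BHL} F. Boyer, F. Hubert and J. Le Rousseau, Discrete Carleman estimates for elliptic operators in arbitrary dimension and applications, \emph{SIAM J. Control Optim.} 48 (2010), 5357--5397.
\bibitem{BL} F. Boyer and J. Le Rousseau, Carleman estimates for semi-discrete parabolic operators and application to the controllability of semi-linear semi-discrete parabolic equations, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 31 (2014), 1035--1078.
\bibitem{BM} N. Burq and I. Moyano, Propagation of smallness and control for heat equations, arXiv:1912.07402.
\bibitem{Ek} I. Ekeland, On the variational principle, \emph{J. Math. Anal. Appl.} 47 (1974), 324--353.
\bibitem{EFV} L. Escauriaza, F. J. Fern\'andez and S. Vessella, Doubling properties of caloric functions, \emph{Appl. Anal.} 85 (2006), 205--223.
\bibitem{HLP} V. Hern\'andez-Santamar\'ia, K. Le Balc'h and L. Peralta, Global null-controllability for stochastic semilinear parabolic equations, \emph{Ann. Inst. H. Poincar\'e C} 40 (2023), 1415--1455.
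\bibitem{KT} H. Koch and D. Tataru, Carleman estimates and unique continuation for second order parabolic equations with nonsmooth coefficients, \emph{Comm. Partial Differential Equations} 34 (2009), 305--366.
\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995), 335--356.
\bibitem{LPP1} R. Lecaros, A. A. P\'erez and M. F. Prado, Carleman estimate for semi-discrete stochastic parabolic operators in arbitrary dimension and applications to controllability, \emph{Appl. Math. Optim.} 93 (2026), Paper No. 12.
\bibitem{LPP2} R. Lecaros, A. A. P\'erez and M. F. Prado, Controllability for semi-discrete semilinear stochastic parabolic operators, arXiv:2604.05155.
\bibitem{LiuWu} Y. Liu and W. Wu, Null and approximate controllability of stochastic parabolic equations from measurable space--time sets, arXiv:2611.40695.
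\bibitem{LM} A. Logunov and E. Malinnikova, Quantitative propagation of smallness for solutions of elliptic equations, \emph{Proc. ICM 2018}; arXiv:1711.10076.
\bibitem{LW1} Q. L\"u and Y. Wang, Controllability of stochastic evolution equations via samplewise deterministic controllability of random-coefficient evolution equations, arXiv:2611.35354.
\bibitem{LW2} Q. L\"u and Y. Wang, From continuous to fully discrete Carleman estimates: a transfer principle for parabolic schemes, arXiv:2610.02983.
\bibitem{LZ} Q. L\"u and X. Zhang, \emph{Mathematical Control Theory for Stochastic Partial Differential Equations}, Springer, 2021.
\bibitem{PW} K. D. Phung and G. Wang, An observability estimate for parabolic equations from a measurable set in time and its applications, \emph{J. Eur. Math. Soc.} 15 (2013), 681--703.
\bibitem{Po} C.-C. Poon, Unique continuation for parabolic equations, \emph{Comm. Partial Differential Equations} 21 (1996), 521--539.
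\bibitem{Su} H. J. Sussmann, A continuation method for nonholonomic path-finding problems, \emph{Proc. 32nd IEEE Conference on Decision and Control}, 1993.
\bibitem{WZh} M. Wang and C. Zhang, Observability from measurable sets for heat equations with bounded space-time potentials, arXiv:2611.16811.
\bibitem{WZ} Y. Wang and Q. Zhao, The $\phi$-null controllability for semi-discrete stochastic semilinear parabolic equations, \emph{ESAIM Control Optim. Calc. Var.} 31 (2025), Paper No. 98.
\bibitem{ZXL} L. Zhang, F. Xu and B. Liu, New global Carleman estimates and null controllability for forward/backward semi-linear parabolic SPDEs, arXiv:2401.13455.
\bibitem{Zhao} Q. Zhao, Null controllability for stochastic semidiscrete parabolic equations, \emph{SIAM J. Control Optim.} 63 (2025), 2007--2028.
\bibitem{Zhu} X. Zhu, Observability from measurable sets for one-dimensional heat equations with bounded spacetime potentials, arXiv:2610.05704.
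\bibitem{Zu} E. Zuazua, Propagation, observation, and control of waves approximated by finite difference methods, \emph{SIAM Rev.} 47 (2005), 197--243.
\end{thebibliography}

\end{document}
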